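# From a Tangent Line to the Likelihood Bound for Denoising Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising Markov models carry diffusion-based generative modelling over to general state spaces. They are trained through a lower bound on the log-likelihood, which Benton et al. (2024) obtained from general forms of the Feynman–Kac and Girsanov theorems. We prove the same bound by summing the inequality $\log r\le r-1$ along a time grid. The argument rests on the Markov property and the definition of a generator, and needs no stochastic calculus. Unlike the shortest earlier route, it never applies the generator to the model log-density, so that density may decay or vanish.

**Keywords:** denoising Markov models, evidence lower bound, Markov generators, score matching

## 1. Introduction

A generative model is fitted to data in order to produce new samples from the same distribution. Denoising diffusions do this by corrupting the data with a Markov process and learning to undo the corruption (Sohl-Dickstein et al., 2015; Ho et al., 2020; Song et al., 2021). Their likelihood is intractable, so training relies on an evidence lower bound (ELBO). The main theorem of Benton et al. (2024, Theorem 1) gives such a bound for *denoising Markov models* (DMMs), a class containing Euclidean diffusions, manifold diffusions and continuous-time Markov chains (CTMCs).

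That theorem was proved by a change of measure on path space, following the Euclidean argument of Huang et al. (2021). The later general treatment of Ren et al. (2026) also proceeds by a change of measure. A shorter route is to apply Itô's formula to the model log-density. On $\mathbb R^d$, this underlies the formula for the variational gap in Huang et al. (2021, Theorem 4) and the verification argument of Berner et al. (2024). For general DMMs, the gap was computed in this way by Campbell et al. (2023). Their aim was to show that the bound can be tight, but their calculation also yields the simplest earlier proof of it that we know.

Our contribution is a proof which needs neither a change of measure nor a calculation of the gap. We bound the change in the log-density over one time step by a linear expression, and add up the steps. No result of the papers above is assumed.

## 2. Background

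A DMM on a state space $\mathcal X$ has a noising process $(Y_s)_{s\in[0,T]}$ and a generative process $(X_t)_{t\in[0,T]}$. Their space-time generators are $\mathcal L=\partial_s+\hat{\mathcal L}$ and $\mathcal K=\partial_t+\hat{\mathcal K}$. We write $p_t$ for the density of $X_t$ with respect to a reference measure $\nu$, and put $v(x,s)=p_{T-s}(x)$. A star denotes an adjoint for the pairing $\langle f,g\rangle=\int fg\,\mathrm d\nu$, and $\mathbb E_x$ denotes expectation given $Y_0=x$.

The generative process is parameterised by a positive function $\beta(x,s)$, as recalled in Section 3.1. The bound to be proved is

$$
\log p_T(x)\ \ge\ \mathbb E_x[\log p_0(Y_T)]-\int_0^T\mathbb E_x[\ell(Y_s,s)]\,\mathrm ds,
\qquad
\ell:=\frac{\hat{\mathcal L}^*\beta}{\beta}+\hat{\mathcal L}\log\beta .
\tag{1}
$$

### 2.1. Derivation by change of measure

Benton et al. (2024) apply the Feynman–Kac formula to the Fokker–Planck equation, which expresses $p_T(x)$ as an expectation over an auxiliary process. They pass to the law of $Y$ using Jensen's inequality and Girsanov's theorem, and simplify the result with Dynkin's formula. An identity for adjoints, their Lemma 1, then identifies the integrand as $\ell$.

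### 2.2. Derivation through the variational gap

Campbell et al. (2023) apply Itô's formula to $\log v(Y_s,s)$. Together with the same identity for adjoints, this shows that the two sides of (1) differ by

$$
\int_0^T\mathbb E_x[\Phi(v/\beta)(Y_s,s)]\,\mathrm ds,\qquad \Phi(f)=f^{-1}\mathcal Lf-\mathcal L\log f .
$$

They then quote the inequality $\Phi\ge0$ from Benton et al. (2024, Proposition 1), where it is proved by differentiating Jensen's inequality for the transition semigroup.

## 3. An elementary derivation of the bound

We first show that the ratio $v/\beta$ solves a linear equation involving $\mathcal L$. We then obtain (1) by summing a one-step inequality.

### 3.1. Notation and set-up

Let $\mathcal S=\mathcal X\times[0,T]$ and $Q_hf(x,s)=\mathbb E[f(Y_{s+h},s+h)\mid Y_s=x]$. We write $f\in\mathcal D(\mathcal L)$ when $f$ and $\mathcal Lf$ are bounded and continuous on $\mathcal S$ and

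$$
Q_hf=f+h\,\mathcal Lf+o(h)\quad\text{uniformly on }\mathcal X\times[0,T-h].
\tag{2}
$$

This domain contains the usual Feller domain, restricted to $\mathcal S$, and all $C^1$ functions of time alone. In an equation at time $s$, the operator $\hat{\mathcal K}^*$ is taken at time $T-s$. By "almost everywhere" we mean $\nu$-almost everywhere for each $s\in(0,T)$.

The two structural assumptions of Benton et al. (2024) are as follows. Each is needed for $f=v$ and for time-independent test functions $f$.

**Assumption 1.** *For some Feller generator $\mathcal M$ and function $c$, we have $\partial_sf+\hat{\mathcal K}^*f=\mathcal Mf+cf$.*

**Assumption 2.** *For some bounded $\beta:\mathcal S\to(0,\infty)$, we have $\beta^{-1}\mathcal Mf=\mathcal L(\beta^{-1}f)-f\mathcal L(\beta^{-1})$.*

We use them only through the identity obtained by eliminating $\mathcal M$,

$$
\partial_sf+\hat{\mathcal K}^*f=\beta\,\mathcal L(f/\beta)-af,
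\qquad a:=\beta\mathcal L(\beta^{-1})-c .
\tag{3}
$$

Appendix A lists the regularity conditions we retain from that paper. In particular, $a$ is bounded, the functions $u:=v/\beta$ and $\log\beta$ lie in $\mathcal D(\mathcal L)$, and $\nu$-null sets do not affect expectations of functions of $Y_s$ for $s>0$.

**Example 1 (Euclidean diffusion).** Let $\hat{\mathcal L}=b\cdot\nabla+\frac12\Delta$, and let $X$ have unit diffusion coefficient and drift $-b+\nabla\log\beta$. Then $\ell=\frac12\|\nabla\log\beta\|^2+\Delta\log\beta-\nabla\cdot b$. Up to its last term, this is the loss of Hyvärinen (2005).

**Example 2 (Discrete space CTMC).** Let $Y$ have rate matrix $B$, and let $X$ jump from $y$ to $x$ at rate $B_{xy}\beta(x)/\beta(y)$, with time arguments suppressed. Then $\ell(x)=\sum_y\{B_{yx}\beta(y)/\beta(x)+B_{xy}\log\beta(y)\}$.

### 3.2. An equation for the density ratio

Take $f=v$ in (3). The left side vanishes almost everywhere by the Fokker–Planck equation, proved in Appendix B. Dividing by $\beta$ gives $\mathcal Lu=au$.

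Now take $f$ to be a test function, so that (3) reads

$$
\hat{\mathcal K}^*f=\beta\hat{\mathcal L}(f/\beta)-(\partial_s\log\beta+a)f .
$$

The left side integrates to $\langle f,\hat{\mathcal K}1\rangle=0$, and therefore

$$
0=\big\langle f,\ \beta^{-1}\hat{\mathcal L}^*\beta-\partial_s\log\beta-a\big\rangle .
$$

As $f$ is arbitrary, $a+\partial_s\log\beta=\beta^{-1}\hat{\mathcal L}^*\beta$ almost everywhere. Adding $\hat{\mathcal L}\log\beta$ to both sides completes the proof of the following lemma.

**Lemma 1.** *Almost everywhere, $\mathcal Lu=au$ and $a+\mathcal L\log\beta=\ell$.*

### 3.3. Summing the tangent line inequality

Let $w\in\mathcal D(\mathcal L)$ satisfy $\inf w>0$, and put $F=\log(\beta w)$. Since $\log r\le r-1$, any two points $z,z'\in\mathcal S$ satisfy

$$
\log w(z')-\log w(z)\le\frac{w(z')-w(z)}{w(z)} .
$$

Averaging $z'$ over one step of the noising process from $z$, and using (2), we find that uniformly

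$$
Q_hF-F\ \le\ \frac{Q_hw-w}{w}+Q_h\log\beta-\log\beta
\ =\ h\Big(\frac{\mathcal Lw}{w}+\mathcal L\log\beta\Big)+o(h).
\tag{4}
$$

Set $h=T/n$, evaluate (4) at $(Y_{kh},kh)$, apply $\mathbb E_x$, and sum over $k=0,\dots,n-1$. The left side telescopes by the Markov property. The right side is a Riemann sum of a continuous function of time, plus an error $n\,o(h)\to0$. Hence

$$
\mathbb E_x[F(Y_T,T)]-F(x,0)\ \le\ \int_0^T\mathbb E_x\Big[\Big(\frac{\mathcal Lw}{w}+\mathcal L\log\beta\Big)(Y_s,s)\Big]\mathrm ds .
\tag{5}
$$

Benton et al. (2024) assume that $\log v\in\mathcal D(\mathcal L)$, in which case $\inf u>0$ and we may take $w=u$. Then $F=\log v$, the integrand is $\ell$ by Lemma 1, and (5) is exactly (1).

To dispense with that assumption, take $w=u+\varepsilon e^{-\lambda s}$, where $\varepsilon>0$ and $\lambda=\sup|a|$. Almost everywhere,

$$
\mathcal Lw=au-\lambda\varepsilon e^{-\lambda s}\le aw,
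$$

so the integrand in (5) is at most $\ell$. Moreover, $F(\cdot,T)\ge\log p_0$ and $F(x,0)=\log\{p_T(x)+\varepsilon\beta(x,0)\}$. Substituting these into (5) and letting $\varepsilon\downarrow0$ gives (1) again. We have proved the following.

**Theorem 1.** *Under Assumptions 1 and 2 and the conditions of Appendix A, every $x\in\mathcal X$ satisfies*

$$
\log p_T(x)\ \ge\ \mathbb E_x[\log p_0(Y_T)]-\int_0^T\mathbb E_x\bigg[\frac{\hat{\mathcal L}^*\beta(Y_s,s)}{\beta(Y_s,s)}+\hat{\mathcal L}\log\beta(Y_s,s)\bigg]\mathrm ds .
$$

Here $\log0=-\infty$. The right side is well defined in $[-\infty,\infty)$, because $p_0=(\beta u)(\cdot,T)$ is bounded and $\ell$ agrees almost everywhere with the bounded function $a+\mathcal L\log\beta$.

## 4. Relationship to earlier derivations

All three derivations use the Fokker–Planck equation and conservation of mass. Our Section 3.2 is a rearrangement of the calculation behind Lemma 1 of Benton et al. (2024), where the ratio $v/\beta$ already appears. The resulting form of the generative dynamics also occurs in Ren et al. (2026) and He et al. (2026). The derivations differ in what they need beyond this common part.

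| Derivation | Further ingredients | Applies $\mathcal L$ to $\log v$ |
|---|---|---|
| Benton et al. (2024) | Auxiliary process, Feynman–Kac formula, Jensen's inequality, Girsanov's theorem, Dynkin's formula | No |
| Via Campbell et al. (2023) | Itô's or Dynkin's formula, and $\Phi\ge0$, obtained by differentiating Jensen's inequality | Yes |
| Section 3.3 | $\log r\le r-1$ and a telescoping sum | No |

The second derivation is the closest to ours. Both follow the log-density along $Y$, and both get their sign from the concavity of the logarithm. The gap argument, however, passes to a limit twice: it differentiates an inequality to prove $\Phi\ge0$, and then integrates back by Dynkin's formula. We apply the summation that would prove Dynkin's formula directly to the inequality (4). One limit then suffices, and neither auxiliary result is needed.

This also removes a hypothesis. When $\nu(\mathcal X)=\infty$, as for Lebesgue measure on $\mathbb R^d$, no probability density has a bounded logarithm. The gap argument then needs integrability conditions on the unknown function $\log v$. In (4), the logarithm is replaced by its tangent before the generator appears, so no such condition arises.

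The devices we use are classical. The comparison of $\mathcal Lw/w$ with logarithmic increments of a semigroup goes back at least to Donsker and Varadhan (1975), and is related to the logarithmic transformation in stochastic control (Fleming and Soner, 2006). The perturbation $\varepsilon e^{-\lambda s}$ is the usual one from parabolic maximum principles.

## 5. Discussion

The ELBO for a DMM follows from one linear equation and one tangent line. Since only (3) was used, the operator $\mathcal M$ need not generate a process, and the model density need not be positive.

The earlier derivations give additional information, namely a path-space representation of the likelihood and a formula for the gap, which we do not recover. We have also kept the original assumption that $\beta$ is bounded above and away from zero. Parameterisations which violate it require separate integrability arguments.

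## Appendix A. Assumptions for Section 3

Each condition below is either stated in Appendix B of Benton et al. (2024) or used in their proof of the theorem.

### A.1. The state space and the processes

The space $\mathcal X$ is locally compact, separable and metric, and the space-time versions of $X$ and $Y$ are Feller. In particular, $Y$ is continuous in probability. Thus $s\mapsto\mathbb E_x[f(Y_s,s)]$ is continuous for bounded continuous $f$, as used in (5).

The laws involved have densities with respect to $\nu$, including the law of $Y_s$ given $Y_0=x$ for $s>0$. This makes (1) independent of the version chosen for $\hat{\mathcal L}^*\beta$. The condition on $Y$ is unnecessary if the identities in Lemma 1 hold everywhere, for instance when their terms are continuous and $\nu$ has full support.

### A.2. The functions $p$, $c$ and $\beta$

The derivative $\partial_tp$ exists and is bounded, and $p_t\in\mathcal D(\hat{\mathcal K}^*)$. The functions $c$ and $\beta\mathcal L(\beta^{-1})$ are bounded and measurable. The function $\beta$ is differentiable in time and lies in $\mathcal D(\hat{\mathcal L}^*)$. Finally, $\beta^{-1}$, $v/\beta$ and $\log\beta$ lie in $\mathcal D(\mathcal L)$.

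Benton et al. (2024) define generators on functions vanishing at infinity. Since $\beta^{-1}$ cannot vanish at infinity when $\beta$ is bounded, their domain has to be read more broadly, as in (2). Appendix C shows that the proof also works if the domain is defined through martingales.

### A.3. Test functions

Call a class of functions *determining* if any $\varphi$ with $\langle f,\varphi\rangle=0$ for all $f$ in the class vanishes $\nu$-almost everywhere. We use two such classes, which may coincide.

The first, $\mathcal D_0$, consists of bounded, $\nu$-integrable functions $g$ in the domain of $\hat{\mathcal K}$, for which $\langle p_t,\hat{\mathcal K}g\rangle=\langle\hat{\mathcal K}^*p_t,g\rangle$.

The second consists of the test functions $f$ of Section 3. These satisfy Assumptions 1 and 2 and the adjoint relations

$$
\langle\hat{\mathcal K}^*f,1\rangle=\langle f,\hat{\mathcal K}1\rangle,
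\qquad
\langle\beta,\hat{\mathcal L}(f/\beta)\rangle=\langle\hat{\mathcal L}^*\beta,f/\beta\rangle .
$$

In Benton et al. (2024), these classes are the dense set $\mathcal D_0$ and the "sufficiently rapidly decaying" functions. We invoke the determining property once for each class, and for the same function $\varphi$ as they do. With smooth coefficients, one may take both classes to be $C_c^\infty(\mathbb R^d)$ in Example 1. On a finite space, one may take all functions.

## Appendix B. The Fokker–Planck equation

Let $g\in\mathcal D_0$ and $t<T$. The Markov property and the definition of the generator give

$$
\langle p_{t+h}-p_t,g\rangle=\mathbb E[g(X_{t+h})-g(X_t)]=h\langle p_t,\hat{\mathcal K}g\rangle+o(h).
$$

Divide by $h$ and let $h\downarrow0$. As $\partial_tp$ is bounded and $g$ is integrable, dominated convergence yields $\langle\partial_tp_t-\hat{\mathcal K}^*p_t,g\rangle=0$. Since $\mathcal D_0$ is determining, $\partial_tp_t=\hat{\mathcal K}^*p_t$ holds $\nu$-almost everywhere. With $t=T-s$, this is $\partial_sv+\hat{\mathcal K}^*v=0$. ∎

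## Appendix C. Generators defined through martingales

This appendix is not needed for Theorem 1. Write $\overline Y_s=(Y_s,s)$, taken with càdlàg paths. Suppose that $f\in\mathcal D(\mathcal L)$ means only that $f$ is continuous and that $f(\overline Y_t)-\int_0^t\mathcal Lf(\overline Y_s)\,\mathrm ds$ is a martingale given $Y_0=x$, with $\mathbb E_x\int_0^T|\mathcal Lf(\overline Y_s)|\,\mathrm ds<\infty$. Suppose also that $v$, $\beta$ and $\beta^{-1}$ are bounded, as in Benton et al. (2024).

For $w=u+\varepsilon e^{-\lambda s}$ and $h=T/n$, apply the tangent line inequality and the martingale property on each step of the grid. Summing gives

$$
\mathbb E_x[\log w(\overline Y_T)]-\log w(x,0)\ \le\ \mathbb E_x\int_0^T\frac{\mathcal Lw(\overline Y_s)}{w(\overline Y_{h\lfloor s/h\rfloor})}\,\mathrm ds .
$$

By Lemma 1, the numerator is bounded almost everywhere. The denominator is at least $\varepsilon e^{-\lambda T}$, and tends to $w(\overline Y_s)$ outside the countably many jump times. By bounded convergence, the right side tends to $\mathbb E_x\int_0^T(\mathcal Lw/w)(\overline Y_s)\,\mathrm ds$. Adding the martingale identity for $\log\beta$ gives (5), and the rest of the proof is unchanged.
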